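# Walsh complexity of Boolean readouts: a fourth-root law for neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow additive network with polynomial activations has subexponential Walsh complexity. Fits to sign structures, however, use the *sign* of the output, which escapes this ceiling. We determine how much Walsh complexity that last threshold can create. For polynomials of degree $2\le d\le\sqrt N$ in $N$ spins, the maximum is $2^{N/2}(d^2/N)^{1/4}$, up to constant factors when $d\ge N^{\varepsilon}$ and up to a factor $O((\ln N)^{1/4})$ in general. Quadratic networks of width $2N$ attain the lower bound. Degree one is exceptional: a threshold neuron with arbitrary weights has Walsh complexity $O(2^{N/2}N^{-1/2}\ln^2N)$, so majority is extremal up to logarithms. The best advantage over chance on a bent target is of order $d/\sqrt N$, the square of what Walsh complexity allows. High accuracy on the dimer state therefore sets in at depth $\frac12\log_2N+O(1)$, half the depth needed for an exact fit.

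---

A neural quantum state (NQS) encodes the coefficients of a wavefunction in a network [1]. Their spread over parity patterns is measured by the Walsh complexity $\|f\|_W=\sum_S|\widehat f(S)|$, which is at most $2^{N/2}$ for a normalized state. Wang [2] proved that additive networks with degree-$p$ activations, polynomially bounded parameters and depth $D\le(1-\varepsilon)\log_pN$ satisfy $\|g\|_W=\exp(o(N))$. Paul *et al.* [3] obtained related depth bounds from the Hamming weights of the Walsh spectrum.

Both results concern the output $g$ itself. The numerical fits of Ref. [2] instead evaluate the Boolean readout $\tilde g=\operatorname{sign}g$ and monitor $\|\tilde g\|_W$, which lies outside the theorem proved there. This leaves a basic question: how large can the Walsh complexity of the readout be at a given depth?

A network of depth $D$ has $D-1$ hidden layers, so its output has degree at most $d=p^{D-1}$. We therefore study

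$$
\Lambda(N,d)\equiv 2^{-N/2}\max_{\deg g\le d}\|\operatorname{sign}g\|_W. \tag{1}
$$

Earlier work fixes the exponential scale. Majority already has Walsh complexity of order $2^{N/2}/\sqrt N$ [4,5], and for symmetric functions $\log\|f\|_W$ is known up to constant factors [6]. Upper bounds follow from average sensitivity, which Gotsman and Linial conjectured to be $O(d\sqrt N)$ for the sign of a degree-$d$ polynomial [7]. Kane obtained the correct power of $N$ at fixed degree [8]. As we recall it, the bound $8d\sqrt N$ was proved in a 2026 preprint [9]. We could not consult that preprint, so Appendix A reproduces the argument, with no claim of originality.

These tools leave a quadratic gap,

$$
\frac d{\sqrt N}\;\lesssim\;\Lambda(N,d)\;\lesssim\;\Big(\frac d{\sqrt N}\Big)^{1/2},\qquad 1\le d\le\sqrt N. \tag{2}
$$

We know of no previous result that decides between the two sides. We show that, up to logarithms, the left side is correct for $d=1$ and the right side is correct for every $d\ge2$. The new results are the upper bound in the first case and the lower bound in the second.

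***Two readouts and their Walsh spectra—*** For functions on $\{\pm1\}^N$, write $\chi_S=\prod_{i\in S}\sigma_i$, $\widehat f(S)=\mathbb E_\sigma f\chi_S$ and $\langle f,h\rangle=\mathbb E_\sigma f^*h$. A function is *Walsh-flat* if $|\widehat f(S)|=2^{-N/2}$ for all $S$, and *bent* if it also takes values $\pm1$. We use

$$
\|h\|_W\le2^{N/2}\|h\|_2,\qquad |\langle f,h\rangle|\le2^{-N/2}\|h\|_W\quad(f\text{ Walsh-flat}). \tag{3}
$$

The letters $c,C$ denote positive absolute constants. By adding a small constant, we may assume that a polynomial has no zero on the cube.

All our examples come from one construction. Take an integer-valued polynomial $Q$ and integers $q_0<\dots<q_{m-1}$, and set

$$
g_\pm=\prod_{j=0}^{m-1}\big(q_j\pm\tfrac12-Q\big),\qquad
v\equiv\frac{\tilde g_+-\tilde g_-}2=\sum_{j=0}^{m-1}(-1)^j\,\mathbf 1[Q=q_j]. \tag{4}
$$

The last equality follows by counting negative factors. At least one of the two readouts has Walsh complexity at least $\|v\|_W$. Let $\mu=\|v\|_2^2$ be the fraction of configurations on the selected levels. By Eq. (3), $\|v\|_W\le2^{N/2}\sqrt\mu$.

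The first example is the magnetization $Q=\sum_i\sigma_i$, with $m=d\le\sqrt N$ and $q_j=(N\bmod2)+4j$. The product state $e^{i\pi Q/4}$ is Walsh-flat, and its overlap with $v$ has modulus $\mu\ge cd/\sqrt N$. This gives the left side of Eq. (2).

The second example is a sparse Ising energy,

$$
Q(\sigma)=\sum_{i=1}^N\sum_{l=1}^k\xi_{il}\,\sigma_i\sigma_{j(i,l)}, \tag{5}
$$

where the signs $\xi_{il}$ and the partners $j(i,l)\in[N]$ are independent and uniform. We will show that its level sets can reach the full order $2^{N/2}\sqrt\mu$.

The intuition is that a level set is a superposition of the states $e^{itQ}$. For the magnetization these are product states, whose spectra are broad only in narrow windows of $t$. For the Ising energy they are outputs of sparse commuting circuits, whose spectra stay broad over much wider windows. The fourth-moment method we use is familiar from the anticoncentration of such circuits [10]. Here it must also control the interference between different values of $t$.

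***Walsh complexity after the threshold—*** Our main result determines $\Lambda(N,d)$ for nonlinear polynomials. It is proved in Appendices A–C.

**Theorem (fourth-root law).** For $2\le d\le\sqrt N$,

$$
c\left(\frac{d^2}N\cdot\frac{\ln d}{\ln N}\right)^{1/4}\le\Lambda(N,d)\le7\left(\frac{d^2}N\right)^{1/4}. \tag{6}
$$

If $d=2^{D-1}$, the lower bound is attained by the readout of an additive network of depth $D$ and width $2N$, for any fixed quadratic activation.

For $N^\varepsilon\le d\le\sqrt N$, the two sides agree up to a constant depending only on $\varepsilon$. At the other end, one hidden layer already allows

$$
\log_2\|\tilde g\|_W=\tfrac N2-\tfrac14\log_2N-O(\log\log N),
$$

although the logit $g$ has only $O(N^2)$ Walsh modes.

Without a hidden layer the exponent changes (Appendix D).

**Theorem (single-neuron bound).** For $N\ge2$,

$$
\frac c{\sqrt N}\le\Lambda(N,1)\le\frac{C\ln^2N}{\sqrt N}. \tag{7}
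$$

Sensitivity alone cannot give Eq. (7), since linear and quadratic thresholds both have maximal average sensitivity of order $\sqrt N$. The bound holds for arbitrary weights, so it also covers saturated neurons.

**Corollary (saturated neurons).** Let $g=b+\sum_ja_j\tanh z_j$, with arbitrary real affine functions $z_j(\sigma)$. If $|\langle f,g\rangle|\ge\frac12$ for a Walsh-flat $f$, then $|b|+\sum_j|a_j|\ge c\sqrt N/\ln^2N$.

Indeed, $\tanh z=\frac12\int\operatorname{sign}(z-\theta)\operatorname{sech}^2\theta\,d\theta$ is an average of thresholds, and Eqs. (3) and (7) apply.

The power $\sqrt N$ is optimal. For even $N$, the function $\sqrt2\cos\big[\frac\pi4(1+\sum_i\sigma_i)\big]$ is bent. A $\pm1$-valued combination of $O(\sqrt N)$ steps with bounded coefficients matches it on $|\sum_i\sigma_i|\le3\sqrt N$, giving overlap at least $7/9$. Steep $\tanh$ units approximate these steps.

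***Accuracy and the depth scale—*** For a bent target $f$, the full-cube accuracy is $\mathrm{Acc}=(1+\langle f,\tilde g\rangle)/2$. The diagnostic used in Ref. [2] is $\mathrm{Acc}\le\frac12+2^{-N/2-1}\|\tilde g\|_W$. By Eq. (6), this cannot exclude an advantage of order $(d/\sqrt N)^{1/2}$, up to the logarithm. The true advantage is quadratically smaller.

We compare with the dimer state $f_{XZ}=(-1)^{\sum_ix_{2i-1}x_{2i}}$, where $x_i=(1-\sigma_i)/2$ and $N$ is even.

**Corollary (accuracy).** For every bent target and every $g$ of degree at most $d\ge1$,

$$
\mathrm{Acc}\le\tfrac12+9d/\sqrt N. \tag{8}
$$

For $2\le d=2^{D-1}\le4N$, some quadratic network of depth $D$ and width $2N$ fits $f_{XZ}$ with

$$
\mathrm{Acc}\ge\max\Big\{\tfrac12+c\min(1,d/\sqrt N),\;1-e^{-d^2/(4N)}\Big\}. \tag{9}
$$

The proof is in Appendix E. The construction behind Eq. (9) adapts the classical approximation of parity on its central levels [11].

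Depth $\lceil\frac12\log_2N\rceil+3$ thus suffices for $98\%$ accuracy when $N\ge4$. No bent target admits a fixed advantage below depth $\frac12\log_2N-O(1)$.

Exact fitting requires more. Setting every $x_{2i}=1$ leaves a parity of $N/2$ bits, whose sign needs degree $N/2$ [12]. At $N=12$ this forces $D\ge4$, the depth at which the run in Ref. [2] first becomes exact. The two depth scales are too close to separate at that size.

***Discussion—*** A final threshold removes the exponential Walsh obstruction, and the dependence on depth survives in a polynomial prefactor. The first quadratic layer raises that prefactor from about $N^{-1/2}$ to about $N^{-1/4}$. Each further layer multiplies it by roughly $\sqrt2$, until it reaches order one at $D=\frac12\log_2N+O(1)$. An extensive value of $\log\|\tilde g\|_W$ is therefore compatible with accuracy tending to $\frac12$ on every bent target.

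Two logarithmic gaps remain. We do not know whether the factor $\ln d/\ln N$ in Eq. (6) is necessary for $d=N^{o(1)}$, or whether $\ln^2N$ can be removed from Eq. (7). It is also open how quickly $\Lambda(N,d)$ approaches $1$ beyond $d\sim\sqrt N$.

## Appendix A. Lemma: Sensitivity of a polynomial threshold

**Lemma** (recalled from Ref. [9], together with its method). Let $I$ be the average number of single-spin flips that change $\tilde g$. If $\deg g\le d$, then $I\le8d\sqrt N$.

*Proof.* Let $\mathcal V_r$ consist of the functions $\sqrt{|g|}\,P$ with $\deg P\le r$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal V_r\ominus\mathcal V_{r-1}$, which has rank $\binom Nr$. Set $M=\sum_r(r-N/2)\Pi_r$, a real symmetric matrix indexed by configurations. Then $2^{-N}\|M\|_F^2=N/4$.

*(1) Locality.* Multiplication $Z_i$ by $\sigma_i$ is symmetric and maps $\mathcal V_r$ into $\mathcal V_{r+1}$. It is therefore block tridiagonal. With $Z_i(t)=e^{itM}Z_ie^{-itM}$, this gives

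$$
[M,Z_i]=\frac{Z_i(\pi/2)-Z_i(-\pi/2)}{2i},
$$

so $\|[M,Z_i]\|\le1$. Each column of this commutator has norm at most one, that is,

$$
\sum_{\tau:\,\tau_i\ne\sigma_i}M_{\sigma\tau}^2\le\tfrac14\qquad\text{for all }\sigma,i. \tag{A1}
$$

*(2) Approximate anticommutation.* Let $H$ multiply by $h=\chi_{[N]}\tilde g$. If $r+s<N-d$, then $\Pi_rH\Pi_s=0$, because $\chi_{[N]}$ is orthogonal to all polynomials of degree below $N$.

Draw $(r,s)$ with probability $2^{-N}\|\Pi_rH\Pi_s\|_F^2$. Since $H$ is orthogonal, $X=r-N/2$ and $Y=N/2-s$ have the same centered binomial law. Moreover $Y-X\le d$. The increasing function $\phi(x)=x|x|$ obeys

$$
\tfrac12(x-y)^2\le|\phi(x)-\phi(y)|\le|x-y|\,(|x|+|y|).
$$

Using $\mathbb E\phi(X)=\mathbb E\phi(Y)$ and $\mathbb E|X|\le\sqrt N/2$, we find

$$
2^{-N}\|MH+HM\|_F^2=\mathbb E(X-Y)^2\le4\,\mathbb E\big(\phi(Y)-\phi(X)\big)_+\le4d\sqrt N. \tag{A2}
$$

*(3) Counting edges.* Define three sums of $2^{-N}M_{\sigma\tau}^2$ over ordered pairs. The sum $E_0$ runs over pairs with $h(\sigma)=h(\tau)$, $E_1$ over neighbors with $h(\sigma)\ne h(\tau)$, and $E_2$ over pairs at distance at least two.

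Equation (A2) gives $E_0\le d\sqrt N$. Summing Eq. (A1) over $i$ gives $E_1+2E_2\le N/4$. Across an edge, $h$ changes exactly when $\tilde g$ does not, so Eq. (A1) also gives $E_1\le(N-I)/4$. Hence

$$
N/4\le E_0+E_1+E_2\le d\sqrt N+N/4-I/8.\qquad\square
$$

## Appendix B. Lemma: Fourth moment of an Ising wave packet

**Lemma.** Let $2\le d\le\sqrt N$, and set

$$
m=\lfloor d/2\rfloor,\qquad\epsilon=\frac1{100m},\qquad k=1600\left\lceil\frac{\ln N}{\ln d}\right\rceil.
$$

For the random energy (5), with repeated partners and $j(i,l)=i$ allowed, define

$$
u=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}e^{i(\pi/4+s)Q}\,ds=e^{i\pi Q/4}\,\frac{\sin\epsilon Q}{\epsilon Q}.
$$

Then $U=\sum_S|\widehat u(S)|^4$ satisfies

$$
\mathbb EU\le C\,2^{-N}\frac{m^2}{kN}. \tag{B1}
$$

*Proof.* The parameters satisfy $1600\le k\le C\ln N$ and $(16\epsilon^2)^k\le d^{-2k}\le1/N$.

*(1) Exact average.* With products of configurations taken sitewise,

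$$
U=\mathbb E_{\sigma,a,b}\;u(\sigma)\,u(\sigma a)^*\,u(\sigma b)^*\,u(\sigma ab).
$$

Insert the integral for $u$ four times, with independent uniform $s_1,\dots,s_4\in[-\epsilon,\epsilon]$. For $(A,B)\in\{\pm1\}^2$, put

$$
\alpha_{(A,B)}=s_1-As_2-Bs_3+ABs_4,\qquad|\alpha_{(A,B)}|\le4\epsilon.
$$

Consider a term of Eq. (5) joining $i$ to $j$, and let $A=a_ia_j$ and $B=b_ib_j$. Averaging over its sign produces the factor

$$
\cos\big[\tfrac\pi4(1-A)(1-B)+\alpha_{(A,B)}\big].
$$

Call $(a_i,b_i)$ the *class* of site $i$. Let $n_\kappa=N\nu_\kappa$ be the number of sites in class $\kappa$. Averaging over the partners, which are independent, gives

$$
\mathbb EU=4^{-N}\sum_{a,b}\mathbb E_s\prod_\kappa\lambda_\kappa^{kn_\kappa},\qquad
\lambda_\kappa=\sum_{\kappa'\ne-\kappa}\nu_{\kappa'}\cos\alpha_{\kappa\kappa'}-\nu_{-\kappa}\cos\alpha_{(-1,-1)}. \tag{B2}
$$

Always $|\lambda_\kappa|\le1$.

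*(2) Bounds on the factors.* Let $\kappa_1$ be the more populous of the classes $\pm(1,1)$, and $\kappa_2$ the more populous of $\pm(1,-1)$, with ties broken by a fixed rule. Write

$$
\alpha=\alpha_{(1,1)},\qquad\alpha'=\alpha_{\kappa_1\kappa_2},\qquad
\ell=n_{-\kappa_1}+n_{-\kappa_2},\qquad\Delta=|\nu_{\kappa_1}-\nu_{\kappa_2}|.
$$

For $\{\kappa,\kappa'\}=\{\kappa_1,\kappa_2\}$, we claim

$$
|\lambda_\kappa|\le\exp\big(-\nu_{-\kappa}-\tfrac13\nu_\kappa\alpha^2-\tfrac13\nu_{\kappa'}\alpha'^2\big), \tag{B3}
$$

$$
|\lambda_{-\kappa}|\le|1-2\nu_\kappa|+8\epsilon^2\le\Delta+\ell/N+8\epsilon^2. \tag{B4}
$$

For Eq. (B3), note that $\lambda_\kappa$ is a difference of two nonnegative numbers. The first obeys the bound because $\cos x\le1-x^2/3$ for $|x|\le4\epsilon$. The second is at most $\nu_{-\kappa}\le\frac12$, while the right side of Eq. (B3) exceeds $\frac12$.

For Eq. (B4), replace each cosine by $1$, at a total cost of at most $8\epsilon^2$.

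*(3) Negligible assignments.* Suppose first that some class contains at least $0.9N$ sites. The number of such pairs $(a,b)$ is at most

$$
4\sum_{r\le N/10}\binom Nr3^r\le4e^{0.44N}.
$$

Suppose next that $\ell\ge N/20$. Then $\nu_\kappa\ge\nu_{-\kappa}\ge1/40$ for some $\kappa\in\{\kappa_1,\kappa_2\}$. By Eq. (B3), the product in Eq. (B2) is at most $e^{-kN/1600}\le e^{-N}$.

Together these two cases contribute at most $5\cdot2^{-N}e^{-N/4}$ to $\mathbb EU$, which is within the bound (B1).

*(4) Remaining assignments.* Now $\nu_{\kappa_1},\nu_{\kappa_2}\ge1/20$. Equations (B3) and (B4) bound the product by

$$
e^{-kN(\alpha^2+\alpha'^2)/600}\;e^{-k\ell/20}\,\min\big(1,\Delta+\ell/N+8\epsilon^2\big)^{k\ell}.
$$

After fixing two suitable $s_j$, the pair $(\alpha,\alpha')$ is an affine image of the other two, with determinant of modulus $2$. Its density is thus at most $C/\epsilon^2$, and the first factor has average at most $C/(\epsilon^2kN)$.

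There are four choices of $(\kappa_1,\kappa_2)$. The $\ell$ sites in the smaller classes can be chosen and assigned in $\binom N\ell2^\ell$ ways. We sum over all $2^{N-\ell}$ assignments of the other sites to $\kappa_1$ or $\kappa_2$, which only adds nonnegative terms. The contribution to $\mathbb EU$ is then at most

$$
\frac{C\,2^{-N}}{\epsilon^2kN}\sum_{\ell=0}^N\binom N\ell e^{-k\ell/20}\;\mathbb E\min\big(1,\Delta+\ell/N+8\epsilon^2\big)^{k\ell}, \tag{B5}
$$

where $N\Delta$ is the modulus of a sum of $N-\ell$ independent signs.

For $\ell\ge1$, Khintchine's inequality gives $\|\Delta\|_{k\ell}\le\sqrt{k\ell/N}$. By Minkowski's inequality, the expectation in Eq. (B5) is at most $\min(1,x+y)^{k\ell}$, with $x=2\sqrt{k\ell/N}$ and $y=8\epsilon^2$. Furthermore,

$$
\min(1,x+y)^k\le(2x)^2+(2y)^k\le17k\ell/N.
$$

Since $\binom N\ell\le(eN/\ell)^\ell$, the $\ell$th term of the sum is at most $(17ek\,e^{-k/20})^\ell\le2^{-\ell}$. The sum is at most $2$, and Eq. (B1) follows. $\square$

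## Appendix C. Theorem: The fourth-root law

*Proof of Eq. (6) and the network statement.*

*(1) Upper bound.* We use the identity $I=\sum_S|S|\,\widehat{\tilde g}(S)^2$ [5] and the estimate

$$
\sum_{S\ne\varnothing}\frac1{|S|}\le\sum_{r=0}^N\binom Nr\frac2{r+1}\le\frac{2^{N+2}}N.
$$

Cauchy–Schwarz and Appendix A give

$$
2^{-N/2}\|\tilde g\|_W\le2^{-N/2}+2\sqrt{I/N}\le7(d^2/N)^{1/4}.
$$

*(2) Lower bound.* Take $Q,m,k,u$ from Appendix B, and use Eq. (4) with $q_j=4j$. Both $g_\pm$ have degree at most $2m\le d$. Hence $\|v\|_W\le2^{N/2}L$ for every outcome of $Q$, where $L\le\Lambda(N,d)$ is the largest value of $2^{-N/2}\|\tilde g_\pm\|_W$ in the ensemble.

On the level $Q=4j$ we have $v=e^{i\pi Q/4}=(-1)^j$ and $0\le\epsilon Q\le0.04$. Therefore $\langle v,u\rangle\ge\mu/2$. Hölder's inequality for the Walsh coefficients gives

$$
\mu/2\le\|\widehat v\|_{4/3}\|\widehat u\|_4\le\|v\|_W^{1/2}\mu^{1/4}U^{1/4},
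$$

so $\mu\le(16\cdot2^NL^2U)^{1/3}$. Averaging and using concavity,

$$
(\mathbb E\mu)^3\le16\cdot2^NL^2\,\mathbb EU.
$$

For each fixed $\sigma$, the value $Q(\sigma)$ is a sum of $kN$ independent signs. As $kN$ is even and $4m\le\sqrt{kN}$, Stirling's formula gives $\mathbb E\mu\ge cm/\sqrt{kN}$. Equation (B1) now yields

$$
L^2\ge cm/\sqrt{kN}.
$$

Since $m\ge d/3$ and $k\le3200\ln N/\ln d$, this is the lower bound in Eq. (6).

*(3) Realization by a network.* After completing the square, any quadratic activation computes $z^2$ up to affine changes. Diagonalizing the quadratic form $Q$ writes it as a combination of $N$ squares. Thus all $m$ factors in Eq. (4) are affine functions of one hidden layer of width $N$.

Each further layer multiplies the factors in pairs through $yz=[(y+z)^2-(y-z)^2]/4$, using at most $m$ neurons. For $m=2^{D-2}\le2N$, this computes $g_\pm$ with $D-1$ hidden layers of width at most $2N$. $\square$

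## Appendix D. Theorem: The single-neuron bound

*Proof of Eq. (7).* The lower bound is the magnetization example. For the upper bound, let $z(\sigma)=\sum_iw_i\sigma_i-\theta$.

Choose a smooth even function $\varphi\ge0$, supported on $\frac12\le|x|\le2$, with $\sum_{n\in\mathbb Z}\varphi(2^{-n}x)=1$ for $x\ne0$. With $\psi=\varphi\cdot\operatorname{sign}$,

$$
\operatorname{sign}z=\sum_n\psi(2^{-n}z). \tag{D1}
$$

We bound each term, and then show that only $O(\ln^2N)$ of them need to be treated separately. The Hölder step and the subset-sum argument are borrowed from Littlewood–Offord theory [13,14].

*(1) One scale.* We have

$$
\tfrac12(|\cos x|+|\sin x|)^2=\tfrac12(1+|\sin2x|)\le1-\tfrac14\cos^22x.
$$

Since $e^{itz}$ factorizes over sites, it follows that

$$
2^{-N/2}\|e^{itz}\|_W\le\prod_ie^{-\cos^2(2w_it)/8}.
$$

The Fourier transform of $\psi$ is bounded by $C/(1+s^2)$. Fourier inversion and Hölder's inequality with $N$ equal exponents give

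$$
2^{-N/2}\|\psi(2^{-n}z)\|_W\le C\sup_{\lambda\ge0}\int_0^\infty\frac{e^{-N\cos^2(\lambda s)/8}}{1+s^2}\,ds.
$$

The range $\lambda s\le\pi/4$ contributes at most $Ce^{-N/16}$. For $\lambda>0$, divide the rest into periods starting at $s_j=(\pi/4+j\pi)/\lambda$, $j\ge0$. The $j$th period contributes at most

$$
\frac C{\lambda\sqrt N\,(1+s_j^2)}\le\frac C{\sqrt N}\int_{s_j-\pi/(4\lambda)}^{s_j}\frac{ds}{1+s^2}.
$$

These last intervals are disjoint. Hence, uniformly in $n$, $w$ and $\theta$,

$$
2^{-N/2}\|\psi(2^{-n}z)\|_W\le C/\sqrt N. \tag{D2}
$$

*(2) Fine scales.* For $R\subseteq[N]$, let $\operatorname{gap}(R)$ be the least distance between the sums $\sum_{i\in T}w_i$ over distinct subsets $T\subseteq R$. Set $\operatorname{gap}(\varnothing)=\infty$. Put

$$
r=\lceil\log_2N\rceil,\qquad\delta=\max_{|R|=r}\operatorname{gap}(R).
$$

Fix the spins outside a maximizing set. The $2^r$ remaining configurations give values of $z$ separated by at least $2\delta$. Thus $\Pr(|z|<\delta)\le1/N$, which is also true if $\delta=0$.

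The terms of Eq. (D1) with $2^{n+1}<\delta$ sum to a function bounded by $1$ and supported on this event. By Eq. (3), its Walsh complexity is at most $2^{N/2}/\sqrt N$. There are only $O(\ln N)$ further terms with $2^n\le4N\delta$.

*(3) Coarse scales.* Choose $R$ maximal under inclusion subject to $\operatorname{gap}(R)>\delta$. By the definition of $\delta$, we have $|R|\le r-1$. By maximality, every $w_i$ is within $\delta$ of a combination of the weights in $R$ with coefficients $0,\pm1$. Every value of $z$ is therefore within $N\delta$ of

$$
\Gamma=\Big\{\sum_{j\in R}a_jw_j-\theta:\ a_j\in\mathbb Z,\ |a_j|\le N\Big\}.
$$

If $2^n>4N\delta$ and the $n$th term of Eq. (D1) is not identically zero, there is $\gamma_n\in\Gamma$ with $2^{n-2}\le|\gamma_n|\le2^{n+2}$.

Suppose $K$ such indices lie in one residue class modulo $6$. Their $|\gamma_n|$ grow by factors of at least $4$, so the $2^K$ subset sums of the $\gamma_n$ are distinct. Each is an integer combination of $\theta$ and the weights in $R$, with coefficients of modulus at most $KN$. Consequently

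$$
2^K\le(2KN+1)^r,
$$

which gives $K=O(\ln^2N)$. Applying Eq. (D2) to the $O(\ln^2N)$ nonzero terms with $2^{n+1}\ge\delta$ completes the proof. $\square$

## Appendix E. Corollary: Accuracy on bent targets

*Proof of Eqs. (8) and (9).* Let $T$ average a function over the $N$ single-spin flips. It is self-adjoint, and $T\chi_S=(1-2|S|/N)\chi_S$. A bent $f$ has a binomial distribution of Walsh levels, so $\|Tf\|_2=N^{-1/2}$. Also $\mathbb E|\tilde g-T\tilde g|=2I/N$. Since $|f|=1$, Appendix A gives

$$
\langle f,\tilde g\rangle=\langle f,\tilde g-T\tilde g\rangle+\langle Tf,\tilde g\rangle\le\frac{16d+1}{\sqrt N}.
$$

This proves Eq. (8).

For the dimer state, take $Q=\sum_ix_{2i-1}x_{2i}$, which is binomial with $N/2$ trials and success probability $\frac14$. It is a combination of $N$ squares of affine functions, so the network construction of Appendix C applies.

Use Eq. (4) with $m=d/2$ consecutive integers $q_j$, chosen to maximize $\mu$. Then $|\langle f_{XZ},v\rangle|=\mu$. One of the four readouts $\pm\tilde g_\pm$ therefore has accuracy at least $(1+\mu)/2$.

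By Chebyshev's inequality, half the mass of $Q$ lies on $O(\sqrt N)$ consecutive integers, so $\mu\ge c\min(1,m/\sqrt N)$. By Hoeffding's inequality,

$$
\mu\ge\Pr\big(|Q-\mathbb EQ|<m/2\big)\ge1-2e^{-m^2/N}.
$$

These two estimates give Eq. (9). $\square$

## References

[1] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[2] T. Wang, *Expressibility of neural quantum states: a Walsh-complexity perspective*, arXiv:2604.03294.

[3] N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, *Walshness: an intrinsic neural-network representability metric for quantum states*, arXiv:2610.00505.

[4] J. Bruck and R. Smolensky, *Polynomial threshold functions, AC⁰ functions, and spectral norms*, SIAM J. Comput. **21**, 33 (1992).

[5] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[6] A. Ada, O. Fawzi, and H. Hatami, *Spectral norm of symmetric functions*, in APPROX-RANDOM (2012).

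[7] C. Gotsman and N. Linial, *Spectral properties of threshold functions*, Combinatorica **14**, 35 (1994).

[8] D. M. Kane, *The correct exponent for the Gotsman–Linial conjecture*, Comput. Complexity **23**, 151 (2014).

[9] OpenAI, preprint on the average sensitivity of polynomial threshold functions (2026); cited from memory.

[10] M. J. Bremner, A. Montanaro, and D. J. Shepherd, *Achieving quantum supremacy with sparse and noisy commuting quantum computations*, Quantum **1**, 8 (2017).

[11] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, *The expressive power of voting polynomials*, Combinatorica **14**, 135 (1994).

[12] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[13] G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. **8**, 197 (1977).

[14] T. Tao and V. Vu, *Inverse Littlewood–Offord theorems and the condition number of random discrete matrices*, Ann. of Math. **169**, 595 (2009).
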